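# Rao distances by Cholesky factorisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micchelli and Noakes reduced the distance between two positive definite matrices, for a family of Riemannian metrics with coefficients depending on the determinant, to a distance in two dimensions. We give a short proof of their theorem for every metric in the family, complete or not. After simultaneous diagonalisation it uses only the Cholesky factorisation and Bessel's inequality. The end points and the domain in the printed statement need correction, which we supply. We also express the two-dimensional distance as an inf–max of univariate integrals.

*AMS subject classifications:* 62H99; 53C22

*Keywords:* Fisher information; Riemannian distances; Cholesky factorisation

## 1. Introduction

Statisticians often need to say how far apart two probability densities are. Rao [12] proposed to treat the Fisher information as a Riemannian metric on the parameter space and to use the resulting distance. For normal densities with a common mean this distance is given in [3], and for elliptical densities with a common mean in [4]. Weighted forms of the Fisher information were introduced in [7] and studied for normal densities in [9]. Micchelli and Noakes [10] treated elliptical densities and general weights together. Their main result, [10, Theorem 1], reduces the distance between densities with a common mean to the distance for a conformally Euclidean metric in two variables.

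The proof in [10] perturbs a curve of matrices so that its eigenvalues are distinct at all but finitely many times, diagonalises it in a moving orthogonal frame, and estimates the contribution of the frame. A shorter route can be assembled from known results. The metric is a warped product over the logarithm of the determinant (for warped products in statistics see [13]). Distance in a warped product depends on the fibre only through the distance in the fibre [2, Proposition 4.5], and the latter is given here by the classical formula for the affine-invariant distance. That formula needs its own proof, usually by an inequality for the derivative of the matrix exponential [5, Chapter 6] or by the theory of geodesics. For coefficients arising from a power of the determinant, the geodesic equations are solved in [8], under a restriction on the end points.

Our purpose is to prove the theorem directly, without any of these tools. We write down one smooth map from the positive definite matrices to a planar strip. It lengthens no curve, and it is an isometry on a surface through the two given matrices. Repeated eigenvalues and incompleteness need no attention, and the classical distance formula comes out as a special case.

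The map is built from the diagonal of the Cholesky factor. The logarithms of these entries are classical: they are Iwasawa coordinates [14, Chapter 4], and their normalised linear combinations include Busemann functions [6, Chapter II.10]. We claim no novelty for the identity (3) which they satisfy, only for its use here. The initial congruence and the functions $q$ and $\chi$ below are taken from [10].

Section 2 contains the whole proof. Sections 3 and 4 are supplements, which compute the metric of an elliptical family and reduce the planar distance to quadrature. Section 5 compares our statement with the printed one.

We now fix notation. Let $R_+=(0,\infty)$, let $S_n$ be the space of real symmetric $n\times n$ matrices, and let $P_n\subset S_n$ consist of the positive definite ones. The norm of a tangent vector $v$ at a point $\theta$ is written $\|v|\theta\|$. The *length* of a $C^\infty$ curve $\omega$ on $[0,1]$ is $\int_0^1\|\dot\omega|\omega\|\,dt$, and the *distance* between two points is the infimum of the lengths of curves joining them. Piecewise $C^\infty$ curves give the same infimum, since they can be reparameterised to be $C^\infty$.

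## 2. Riemannian metrics

Following [10], call $b,c\in C^\infty(R_+,R)$ *acceptable* when $c>0$ and $nb+c>0$ everywhere. Such a pair defines a Riemannian metric on $P_n$ by

$$\|\Gamma|\Lambda\|^2=b(\det\Lambda)\,\big(\operatorname{Tr}(\Lambda^{-1}\Gamma)\big)^2+c(\det\Lambda)\operatorname{Tr}\big((\Lambda^{-1}\Gamma)^2\big),\qquad \Gamma\in S_n. \tag{1}$$

Let $d$ be its distance. The metrics that arise in statistics are defined on $R^n\times P_n$ and have the form

$$\|(\gamma,\Gamma)|(\mu,\Lambda)\|^2=a(\det\Lambda)\,\gamma^T\Lambda\gamma+\|\Gamma|\Lambda\|^2,\qquad a>0. \tag{2}$$

Holding $\mu$ constant does not lengthen a curve, so the distance from $(\mu,\Lambda_0)$ to $(\mu,\Lambda_1)$ is $d(\Lambda_0,\Lambda_1)$.

We make two observations about (1). First, if $\det\Omega=\pm1$, then $\Lambda\mapsto\Omega^T\Lambda\Omega$ is an isometry, because it preserves $\det\Lambda$ and replaces $\Lambda^{-1}\Gamma$ by a similar matrix.

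Secondly, each $\Lambda\in P_n$ is uniquely $TT^T$ with $T$ lower triangular and $T_{ii}>0$. The Cholesky recursion uses only arithmetic and square roots of positive numbers, so $T$ is a smooth function of $\Lambda$. Put $x_i=2\log T_{ii}$, so that $\sum_i x_i=\log\det\Lambda$. Along a curve $\omega=TT^T$, the matrix $\omega^{-1}\dot\omega$ is similar to the symmetric matrix

$$B:=T^{-1}\dot\omega\,T^{-T}=T^{-1}\dot T+(T^{-1}\dot T)^T .$$

Because $T$ is triangular,

$$B_{ii}=2\dot T_{ii}/T_{ii}=\dot x_i . \tag{3}$$

**Definition 1.** Let $J\subset R$ be an open interval and $\chi\in C^\infty(J,R_+)$. We write $d_\chi$ for the distance on $J\times R$ induced by $\|\dot z|z\|^2=\chi(z_1)(\dot z_1^2+\dot z_2^2)$.

**Theorem 1.** *Let $(b,c)$ be acceptable, and define $q$, $J$ and $\chi\in C^\infty(J,R_+)$ by*

$$q(s)=\int_0^s\sqrt{1+\frac{n\,b(e^u)}{c(e^u)}}\,du,\qquad J=q(R),\qquad \chi(q(s))=\frac{c(e^s)}{n}.$$

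*Given $\Lambda_0,\Lambda_1\in P_n$, let $\rho_1,\dots,\rho_n$ be the logarithms of the eigenvalues of $\Lambda_0^{-1}\Lambda_1$, and put*

$$s_0=\log\det\Lambda_0,\qquad m=\frac1n\sum_{i}\rho_i,\qquad \sigma=\Big(\frac1n\sum_{i}(\rho_i-m)^2\Big)^{1/2}.$$

*Then*

$$d(\Lambda_0,\Lambda_1)=d_\chi(z^0,z^1),\qquad\text{where}\quad z^0=\big(q(s_0),0\big),\quad z^1=\big(q(s_0+nm),\,n\sigma\big).$$

**Proof.** Since $q'>0$, the map $q$ is a diffeomorphism onto $J$. If $n=1$ then $\sigma=0$, and both distances equal $\big|\int_{s_0}^{s_0+m}\sqrt{(b+c)(e^s)}\,ds\big|$. So let $n\ge2$, and write $\rho_i=m+\sigma w_i$ with $\sum w_i=0$ and $\sum w_i^2=n$. When $\sigma=0$, any such $w$ will do. Put

$$\Delta(s,y)=\operatorname{diag}\big(e^{(s+yw_1)/n},\dots,e^{(s+yw_n)/n}\big),\qquad s,y\in R.$$

Choose an orthogonal $U$ with $U^T\Lambda_0^{-1/2}\Lambda_1\Lambda_0^{-1/2}U=\operatorname{diag}(e^{\rho_i})$. The first observation, with $\Omega=e^{s_0/(2n)}\Lambda_0^{-1/2}U$, lets us assume

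$$\Lambda_0=\Delta(s_0,0),\qquad \Lambda_1=\Delta(s_0+nm,\,n\sigma).$$

Define $\Pi:P_n\to J\times R$ by

$$\Pi(\Lambda)=(q(s),y),\qquad s=\sum_i x_i,\quad y=\sum_i w_ix_i .$$

Then $\Pi(\Delta(s,y))=(q(s),y)$. So $\Pi$ maps the surface $F=\Delta(R^2)$ diffeomorphically onto $J\times R$, and takes $\Lambda_0,\Lambda_1$ to $z^0,z^1$.

Let $\omega$ be any curve in $P_n$, and let $z=\Pi\circ\omega$. The vectors $(1,\dots,1)$ and $w$ are orthogonal, each of squared length $n$. Therefore (3) and Bessel's inequality give

$$\operatorname{Tr}B=\dot s,\qquad \operatorname{Tr}B^2=\sum_{i,j}B_{ij}^2\ \ge\ \sum_i\dot x_i^2\ \ge\ \frac{\dot s^2+\dot y^2}{n}.$$

As $c>0$, it follows that

$$\|\dot\omega|\omega\|^2\ \ge\ b(e^s)\,\dot s^2+\frac{c(e^s)}{n}(\dot s^2+\dot y^2)=\chi(z_1)(\dot z_1^2+\dot z_2^2). \tag{4}$$

Equality holds when $\omega$ lies in $F$, for then $B$ is diagonal and $\dot x$ is in the span of the two vectors.

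Thus every curve from $\Lambda_0$ to $\Lambda_1$ is at least as long as its image, which joins $z^0$ to $z^1$. Conversely, every curve from $z^0$ to $z^1$ is the image of an equally long curve in $F$ from $\Lambda_0$ to $\Lambda_1$. The two infima agree. $\square$

When $b$ and $c$ are constant, $q$ is linear and $\chi$ is constant, so $d_\chi$ is a multiple of the Euclidean distance. This gives the classical formula.

**Corollary 1.** *If $b,c$ are acceptable constants, then $d(\Lambda_0,\Lambda_1)^2=b\,(\sum_i\rho_i)^2+c\sum_i\rho_i^2$.* $\square$

## 3. Rao metrics

A family of densities on $R^n$ is *elliptical* when its log-likelihood has the form

$$L((\mu,\Lambda),x)=f\big(\det\Lambda,\tfrac12(x-\mu)^T\Lambda(x-\mu)\big).$$

We take $f=f(u,v)$ to be smooth on $R_+\times R_+$. For $\psi\in C^\infty(R,R)$, the *weighted Fisher information* of a tangent vector $(\gamma,\Gamma)$ is

$$\int_{R^n}\dot L^2\,\psi''(-L)\,dx, \tag{5}$$

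where $\dot L$ is the derivative of $L$ in the direction $(\gamma,\Gamma)$. The usual calculation for the unweighted information [11] applies to (5) without change. Let $A_n$ be the area of the unit sphere in $R^n$, and for $t\in R_+$ put

$$\langle g\rangle=A_n\,t^{-1/2}\int_0^\infty g\,\psi''(-f)\,r^{n-1}\,dr,$$

with $f$ and its partial derivatives evaluated at $(t,r^2/2)$.

**Theorem 2.** *Let $n\ge2$, and suppose that (5) converges absolutely for all tangent vectors. Then (5) is the quadratic form given by (1) and (2), with*

$$a(t)=\frac{\langle r^2f_v^2\rangle}{n},\qquad c(t)=\frac{\langle r^4f_v^2\rangle}{2n(n+2)},\qquad b(t)+\frac{c(t)}n=\Big\langle\Big(tf_u+\frac{r^2f_v}{2n}\Big)^2\Big\rangle .$$

**Proof.** Put $t=\det\Lambda$ and $\eta=\Lambda^{1/2}\gamma$. Write $\Lambda^{-1/2}\Gamma\Lambda^{-1/2}=(\tau/n)I+C$ with $\operatorname{Tr}C=0$, and $\Lambda^{1/2}(x-\mu)=r\theta$ with $|\theta|=1$. The chain rule gives

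$$\dot L=\Big(tf_u+\frac{r^2f_v}{2n}\Big)\tau+\frac{r^2f_v}{2}\,\theta^TC\theta-rf_v\,\eta^T\theta .$$

On the unit sphere, the functions $1$, $\theta^TC\theta$ and $\eta^T\theta$ are mutually orthogonal, by parity and because $\operatorname{Tr}C=0$. Their mean squares are

$$1,\qquad \frac{2\operatorname{Tr}C^2}{n(n+2)},\qquad \frac{|\eta|^2}{n}.$$

Indeed, a standard normal vector $Z$ has independent length and direction, with $E|Z|^2=n$, $E|Z|^4=n(n+2)$, $E(\eta^TZ)^2=|\eta|^2$ and $E(Z^TCZ)^2=2\operatorname{Tr}C^2$.

Integration in polar coordinates now turns (5) into $(b+c/n)\tau^2+c\operatorname{Tr}C^2+a|\eta|^2$. The same calculation with $|\psi''|$ shows that the three integrals converge. Finally, $\tau=\operatorname{Tr}(\Lambda^{-1}\Gamma)$ and $\operatorname{Tr}C^2=\operatorname{Tr}((\Lambda^{-1}\Gamma)^2)-\tau^2/n$. $\square$

So Theorem 1 applies whenever (5) is a smooth Riemannian metric. The expressions in [10, Theorem 3] follow on integrating by parts with $\partial_r\,\psi^{(j)}(-f)=-rf_v\,\psi^{(j+1)}(-f)$, provided the resulting integrals converge and the boundary terms vanish.

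## 4. Computing distances

In [10, Theorems 4 and 5], $d_\chi$ is studied through geodesics, whose lengths are reduced to quadrature when $\chi'>0$. We give instead one formula, valid for every $\chi$ in Definition 1. Its parameter $k$ is Clairaut's constant, and its integral is the delay time of ray theory in layered media [1].

Let $z^0,z^1\in J\times R$ have first coordinates $p_0,p_1$, and put $D=|z^1_2-z^0_2|$. For $p\in J$, let $I_j(p)$ be the closed interval with end points $p$ and $p_j$. We abbreviate

$$\int_{(p)}g=\int_{I_0(p)}g(u)\,du+\int_{I_1(p)}g(u)\,du .$$

Call $p$ *admissible* when $\chi\ge\chi(p)$ on $I_0(p)\cup I_1(p)$. For such $p$, and $0\le k\le\sqrt{\chi(p)}$, put

$$\Phi(p,k)=kD+\int_{(p)}\sqrt{\chi-k^2}.$$

**Theorem 3.** *For every open interval $J$ and every $\chi\in C^\infty(J,R_+)$,*

$$d_\chi(z^0,z^1)=\inf_{p\ \mathrm{admissible}}\ \ \max_{0\le k\le\sqrt{\chi(p)}}\Phi(p,k).$$

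**Proof.** Given a curve $z$ from $z^0$ to $z^1$, let $t_*$ minimise $\chi(z_1(t))$. Then $p=z_1(t_*)$ is admissible, by the intermediate value theorem. For $0\le k\le\sqrt{\chi(p)}$, the Cauchy–Schwarz inequality gives

$$\|\dot z|z\|\ \ge\ \sqrt{\chi(z_1)-k^2}\;|\dot z_1|+k|\dot z_2| .$$

Integrating over $[0,t_*]$ and $[t_*,1]$ shows that $z$ has length at least $\Phi(p,k)$.

Conversely, fix an admissible $p$ and put $\xi=\sqrt{\chi(p)}$. The function

$$G(k)=\int_{(p)}\frac{k}{\sqrt{\chi-k^2}}$$

is continuous on $[0,\xi)$, and $G(0)=0$. When $G(k)\le D$, join $z^0$ to $z^1$ as follows. The first coordinate runs from $p_0$ to $p$, pauses, and then runs to $p_1$. The second moves monotonically, with $|dz_2/dz_1|=k/\sqrt{\chi-k^2}$ during the two runs, and covers the remaining $D-G(k)$ during the pause. This curve has length

$$\int_{(p)}\frac{\chi}{\sqrt{\chi-k^2}}+\xi\,(D-G(k))=\Phi(p,k)+(\xi-k)(D-G(k)).$$

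If $G(k)=D$ for some $k<\xi$, the last term vanishes there. Otherwise $0\le G<D$ throughout $[0,\xi)$, and the last term tends to $0$ as $k\to\xi$. In either case $d_\chi(z^0,z^1)\le\max_k\Phi(p,k)$. $\square$

## 5. Addendum

Theorem 1 has the hypotheses of [10, Theorem 1], including the standing assumption $c>0$ made there, and its $q$ and $\chi$ are those constructed in the proof there. The statement differs from the printed one in two respects, and both changes are needed.

- **The end points.** These are printed as $(\log\det\Lambda_0)(1,1)$ and $n(m,\sigma)$. For $\Lambda_0=\Lambda_1$ with determinant other than $1$ they are distinct, although $d(\Lambda_0,\Lambda_1)=0$. Nor can $q$ be omitted when $\det\Lambda_0=1$. To see this, take $n\ge2$ and constant $b,c$. By Corollary 1, the pairs with $\sigma=0$ would force $\chi\equiv b+c/n$, and the pairs with $m=0$ would then force $b=0$.

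- **The domain of $\chi$.** This is printed as $R$. We do have $J=R$ whenever $q$ is unbounded in both directions, for instance when $\inf(b/c)>-1/n$. However, the acceptable pair
$$c(e^s)=n(1+s^2),\qquad b(e^s)=(1+s^2)^{-1}-(1+s^2)$$
gives $q=\arctan$ and $\chi(u)=1/\cos^2u$ on $(-\pi/2,\pi/2)$, which has no continuous extension to $R$.

If the end points are left unspecified, the existence of some $\chi$ on all of $R$ is trivial: take $\chi\equiv1$ and any two points the right distance apart. The content of the theorem is therefore the explicit identity proved in Section 2.
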